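# On the Optimal Constant in the Evaluation Complexity of Constrained Optimization with General High-order Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martínez showed that approximate KKT points of problems with nonconvex constraints can be computed with $O(\varepsilon^{-(\nu+1)/\nu})$ objective evaluations, using models whose gradient error at distance $r$ is at most $Lr^\nu$. Here $\nu=p+\beta-1$, and the models need not be Taylor polynomials. We determine how far this bound can be improved. Suppose that the dimension is unrestricted, the initial point is feasible, the error bounds are required only at almost feasible points, and computations with models and constraints are free. Then the worst-case number of evaluations needed to find an approximate KKT point, or to decrease the objective by $\Delta$, is $T+O(\log T)$, where
$$T=\frac{\Delta\,L^{1/\nu}\,\varepsilon^{-(\nu+1)/\nu}}{\int_0^1\sqrt{1-t^{2\nu}}\,dt}.$$
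The lower bound holds for randomized methods, and the upper bound is attained by a deterministic one. The same leading constant is attained without knowing $L$ or $\nu$. For $\nu=1$ the constant is $4/\pi$, and it remains optimal for unconstrained problems with globally valid error bounds.

## 1 Introduction

This paper concerns the number of objective evaluations needed to find an approximate KKT point when the constraints are inexpensive and every evaluation supplies a model of the objective.

Birgin, Gardenghi, Martínez, Santos, and Toint [2] obtained the bound $O(\varepsilon^{-(p+1)/p})$ for unconstrained problems by regularizing Taylor polynomials of order $p$. Derivatives that are Hölder continuous with exponent $\beta$ were treated in [4, 9]. Martínez [11] replaced Taylor polynomials with arbitrary models subject to two error inequalities and allowed nonconvex constraints. He proved the bound $O(\varepsilon^{-\frac{p+\beta}{p+\beta-1}})$, with an explicit constant.

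The exponent is well understood. Carmon, Duchi, Hinder, and Sidford [3] proved that it is optimal among randomized methods when $\beta=1$. Cartis, Gould, and Toint [5] gave examples that attain it for regularization methods with inexpensive constraints. Zhou, Liu, and Suzuki [14] proved that it is optimal for Hölder gradients in sufficiently large fixed dimension. Hamaguchi, Marumo, and Takeda [10] showed that, under constraints, extra smoothness does not lower it for deterministic first-order methods. These results leave a multiplicative constant undetermined.

Exact constants are known for smooth convex minimization [7] and, in the nonconvex case, for the gradient method with short fixed steps [1]; see also [8]. To our knowledge, the best constant over all methods has not been identified for the problems of [11], for any $p$ and $\beta$.

We identify it for all $p$ and $\beta$, in unrestricted dimension and from a feasible initial point. The error inequalities are required at almost feasible points, which is where [11] uses them. With $T$ as in the abstract, fewer than $T$ evaluations do not suffice, even with randomization (Theorem 2.3), whereas $T+O(\log T)$ do (Theorem 2.1). Without knowledge of $p$, $\beta$, or $L$, $(1+o(1))T$ evaluations suffice (Theorem 2.2). For $p+\beta=2$ the lower bound also holds without constraints and with error inequalities valid everywhere (Theorem 2.4). Both lower bounds use non-Taylor models, and we make no claim about the best constant for Taylor models alone.

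Several tools are borrowed. Chains of variables that are revealed one at a time, and their randomization after confining the queries to a ball, come from [3, 13]. Our constraints lengthen chosen directions by means of the spirals of Nash [12]. Bisection on function values was used to locate stationary points of univariate functions in [6].

**Notation**

$\|\cdot\|$ is the Euclidean norm, and $t_+=\max\{0,t\}$, componentwise for vectors.

$h'(x)$ is the Jacobian of $h$ at $x$, and $e_v$ is the coordinate vector with index $v$.

## 2 Main results

Let $f$, $h_E$, and $h_I$ be continuously differentiable on $\mathbb R^n$, and consider the problem
$$\text{Minimize } f(x)\ \text{ subject to }\ h_E(x)=0,\ h_I(x)\le 0. \tag{1}$$
Fix positive numbers $\nu$, $L$, $\Delta$, $\varepsilon$, and $\varepsilon_c$. In the notation of [11], $\nu=p+\beta-1$. The set of almost feasible points is
$$X=\{x:\ \|h_E(x)\|\le\varepsilon_c,\ \|h_I(x)_+\|\le\varepsilon_c\}.$$
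Each $\bar x\in\mathbb R^n$ has a model $M_{\bar x}\in C^1(\mathbb R^n)$, with the same value and gradient as $f$ at $\bar x$. We require, for all $\bar x,x\in X$, the two inequalities of [11]:
$$\|\nabla f(x)-\nabla M_{\bar x}(x)\|\le L\|x-\bar x\|^{\nu}, \tag{2}$$
$$f(x)\le M_{\bar x}(x)+L\|x-\bar x\|^{\nu+1}. \tag{3}$$
A feasible point $x^0$ is given, and $f_{target}=f(x^0)-\Delta$. We denote by $\mathcal P$ the class of all these problems, in all dimensions.

As in Theorem 2.2 of [11], a *solution* is a point $x\in X$ such that either $f(x)\le f_{target}$ or, for some $\lambda$ and some $\mu\ge0$,
$$\|\nabla f(x)+h_E'(x)^T\lambda+h_I'(x)^T\mu\|\le\varepsilon,\qquad \|\min\{\mu,-h_I(x)\}\|\le\varepsilon_c. \tag{4}$$
The minimum is taken componentwise.

A *method* knows the constraints, $x^0$, and the parameters. An *evaluation* at a point $\bar x\in\mathbb R^n$ returns the whole function $M_{\bar x}$, and nothing else is charged. The output need not be an evaluated point. We define
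$$\delta=(\varepsilon/L)^{1/\nu},\qquad \kappa=\int_0^1\sqrt{1-t^{2\nu}}\,dt,\qquad T=\frac{\Delta}{\kappa\varepsilon\delta}.$$

We begin with the upper bounds, which explain where $\kappa$ comes from. Let $u=\|h_E\|^2+\|(h_I)_+\|^2$. On the open set $U=\{u<\varepsilon_c^2\}\subset X$ define
$$\psi=\frac{u}{\varepsilon_c^2-u},\qquad \phi=f+\psi .$$
Then $\phi\ge f$ and $\phi(x^0)=f(x^0)$. Moreover, $\nabla\psi=h_E'^T\lambda+h_I'^T\mu$, where $(\lambda,\mu)$ is a positive multiple of $(h_E,(h_I)_+)$. For this $\mu$ we have $\min\{\mu,-h_I\}=-(h_I)_+$. Hence every $x\in U$ with $\|\nabla\phi(x)\|\le\varepsilon$ is a solution.

Given $\bar x\in U$, put $m=M_{\bar x}+\psi$. The *descent curve* from $\bar x$ is a maximal solution of
$$\gamma'=-\nabla m(\gamma)/\|\nabla m(\gamma)\|,\qquad\gamma(0)=\bar x,$$
in $\{x\in U:\nabla m(x)\ne0\}$. It exists by Peano's theorem.

If the curve has finite length, it has a limit point. Since $m$ decreases along the curve, $\psi$ stays bounded, so the limit lies in $U$. By maximality, $\nabla m$ vanishes there. From that time on we keep $\gamma$ constant, and we do so from the start if $\nabla m(\bar x)=0$. Thus $\gamma:[0,\infty)\to U$ is 1-Lipschitz. With $\gamma'$ the right derivative, define
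$$\sigma(t)=-\langle\nabla\phi(\gamma(t)),\gamma'(t)\rangle,\qquad a(t)=\sqrt{\varepsilon^2-L^2t^{2\nu}}.$$
The integral of $\sigma$ over an interval is the decrease of $\phi\circ\gamma$ on it. The function $a$ is defined on $[0,\delta]$, and $\int_0^\delta a=\kappa\varepsilon\delta$.

**Lemma 2.1** *If $0\le t\le\delta$ and $\|\nabla\phi(\gamma(t))\|>\varepsilon$, then $\sigma(t)>a(t)$.*

*Proof* By (2), at $\gamma(t)$ we have $\|\nabla\phi-\nabla m\|\le Lt^\nu\le\varepsilon$. Hence $\nabla m\ne0$, and
$$2\|\nabla m\|\sigma(t)=\|\nabla\phi\|^2+\|\nabla m\|^2-\|\nabla\phi-\nabla m\|^2>a(t)^2+\|\nabla m\|^2\ge2a(t)\|\nabla m\|.\qquad\square$$

Consequently, if $\phi$ decreases by less than $\kappa\varepsilon\delta$ on $[0,\delta]$, the curve contains a solution. The next lemma will locate one.

**Lemma 2.2** *Let $s,\xi>0$, and let $c:[0,s]\to\mathbb R$ be bounded and measurable. Suppose that $\gamma(0)$ and $\gamma(s)$ have been evaluated and that $\phi(\gamma(0))-\phi(\gamma(s))<\int_0^sc$. A procedure that uses neither $L$ nor $\nu$ finds $t\in(0,s)$ with $\sigma(t)\le c(t)+\xi$. It makes at most*
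$$1+2\left\lceil\log_2\big(s(2L/\xi)^{1/\nu}\big)\right\rceil_+$$
*evaluations, the last one at $\gamma(t)$.*

*Proof* We maintain an interval $[l,r]$, initially $[0,s]$, with evaluated endpoints and $\int_l^r(\sigma-c)<0$. The function
$$\hat\sigma(t)=-\langle\nabla(M_{\gamma(l)}+\psi)(\gamma(t)),\gamma'(t)\rangle$$
is known, and $|\hat\sigma-\sigma|\le L(r-l)^\nu$ on $[l,r]$ by (2).

Choose $t\in(l,r)$ at which $\hat\sigma-c$ does not exceed its mean over $[l,r]$. Then $\sigma(t)-c(t)\le2L(r-l)^\nu$. Evaluate at $\gamma(t)$, and stop if $\sigma(t)\le c(t)+\xi$. Otherwise, evaluate at $\gamma((l+r)/2)$ and keep a half on which the integral of $\sigma-c$ is negative. The procedure stops at the latest when $2L(r-l)^\nu\le\xi$. □

**Algorithm 2.1**

Let $Q=\lceil T\rceil+1$. Evaluate at $x^0$ and set $k\leftarrow0$.

**Step 1.** Let $\gamma$ be the descent curve from $x^k$. Evaluate at $x=\gamma(\delta)$. If $f(x)\le f_{target}$, return $x$.

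**Step 2.** If $\phi(x)\le\phi(x^k)-(1-1/Q)\kappa\varepsilon\delta$, set $x^{k+1}=x$, $k\leftarrow k+1$, and go to Step 1.

**Step 3.** Apply Lemma 2.2 with $s=\delta$, $\xi=\kappa\varepsilon/Q$, and $c=a-\xi$. Return $\gamma(t)$.

**Theorem 2.1** *On every problem in $\mathcal P$, Algorithm 2.1 returns a solution after at most*
$$\lceil T\rceil+3+2\left\lceil\frac1\nu\log_2\frac{2\lceil T\rceil+2}{\kappa}\right\rceil$$
*evaluations.*

*Proof* A total of $Q$ decreases of the size required at Step 2 amounts to $(Q-1)\kappa\varepsilon\delta\ge\Delta$. So Step 1 is executed at most $Q$ times.

At Step 3 we have $\int_0^\delta c=(1-1/Q)\kappa\varepsilon\delta$, so Lemma 2.2 applies and gives $\sigma(t)\le a(t)$. By Lemma 2.1, $\gamma(t)$ is a solution. The count follows from $\delta(2L/\xi)^{1/\nu}=(2Q/\kappa)^{1/\nu}$. □

The method of [11] does not need $L$ or $\beta$. To retain this feature, we replace $a$ with a staircase function that is corrected whenever the descent test fails.

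**Algorithm 2.2**

Let $J\ge3$ be an integer and $s_1=\dots=s_{J-2}=\Delta/\varepsilon$. Evaluate at $x^0$ and set $k\leftarrow0$.

**Step 1.** Let $\gamma$ be the descent curve from $x^k$. Evaluate at $x=\gamma(s_1)$. If $f(x)\le f_{target}$, return $x$.

**Step 2.** If $\phi(x)\le\phi(x^k)-\frac\varepsilon J\sum_js_j$, set $x^{k+1}=x$, $k\leftarrow k+1$, and go to Step 1.

**Step 3.** Apply Lemma 2.2 with $s=s_1$, $\xi=\varepsilon/J$, and $c(t)=\frac\varepsilon J\#\{i:s_i\ge t\}$. If $\|\nabla\phi(\gamma(t))\|\le\varepsilon$, return $\gamma(t)$.

**Step 4.** For $j=\#\{i:s_i\ge t\}$, set $s_j\leftarrow(1-1/J)s_j$. Go to Step 1.

**Theorem 2.2** *Suppose that $\varepsilon\delta\le\Delta$ and $J>3/\kappa$. On every problem in $\mathcal P$, Algorithm 2.2 returns a solution after at most*
$$\frac{T}{1-3/(\kappa J)}+O\big(J^2\log^2(JT)\big)$$
*evaluations, where the implicit constant depends only on $\nu$. With $J=\lceil\varepsilon^{-1/3}\rceil+2$ and fixed $\nu$, $L$, $\Delta$, this is $(1+o(1))T$ as $\varepsilon\to0$.*

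*Proof* All the $s_j$ belong to one geometric progression of ratio $1-1/J$. Therefore Step 4 preserves the order $s_1\ge\dots\ge s_{J-2}$.

Define $\tau_j$ by $a(\tau_j)=(j+1)\varepsilon/J$, so that $\delta J^{-1/(2\nu)}\le\tau_j<\delta$. At Step 4 we have $\sigma(t)\le(j+1)\varepsilon/J$, and Lemma 2.1 gives $s_j\ge t>\tau_j$. Hence $s_j\ge(1-1/J)\tau_j$ throughout the run.

Since $s_j$ starts at $\kappa T\delta$, it is reduced $O(J\log(JT))$ times. Thus Step 3 is executed $O(J^2\log(JT))$ times, and each of these iterations costs $O(\log(JT))$ evaluations.

For $0\le t\le\delta$ we have $\frac\varepsilon J\#\{j:\tau_j\ge t\}\ge a(t)-2\varepsilon/J$. Integrating, each accepted step decreases $\phi$ by at least
$$\Big(1-\frac1J\Big)\frac\varepsilon J\sum_j\tau_j\ge\Big(\kappa-\frac3J\Big)\varepsilon\delta .$$
This bounds the number of accepted steps by the first term. The last assertion holds because $T$ grows faster than $1/\varepsilon$. □

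We turn to the lower bounds. Lemma 2.1 is tight when the gradient has norm close to $\varepsilon$ and the model error is as large as possible and orthogonal to the model gradient. In our examples this happens at every step. The gradient makes a quarter turn towards a new coordinate, which cannot be guessed.

Fix an integer $K\ge0$ and let $N=K+1$. Let $V$ be the set of nonempty words of length at most $N$ over an alphabet of $d$ letters. Our problems are indexed by the words $\omega$ of length $N$. We write $v_j$ for the prefix of $\omega$ of length $j$. For $y\in\mathbb R^V$ we write $t_j=y_{v_j}$.

From now on, $\eta>0$ is small, and the constants in $O(\cdot)$ depend only on $K$ and $\nu$. For every small $\eta$ and every $d$ we will build a family of problems with the following properties.

**(H1)** The dimension, the constraints, $x^0$, and $f(x^0)$ do not depend on $\omega$. Inequalities (2) and (3) hold with $1+O(\eta)$ in place of $L$.

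**(H2)** There are numbers $\theta,B>0$, independent of $d$, and a map $\rho:\mathbb R^n\to\mathbb R^V$, independent of $\omega$, such that $\|\rho\|\le B$ and the following holds. Let
$$k(x)=\max\{j:\ |\rho(x)_{v_j}|\ge\theta\},\qquad \max\emptyset=0.$$
Then $M_{\bar x}$ is determined by $\bar x$, $k(\bar x)$, and the first $\min\{k(\bar x)+1,N\}$ letters of $\omega$.

**(H3)** If $x\in X$ and $k(x)<N$, then $f(x)\ge f(x^0)-K\kappa-O(\eta)$ and, for all $\lambda$ and all $\mu\ge0$,
$$\|\nabla f(x)+h_E'(x)^T\lambda+h_I'(x)^T\mu\|\ge1-O(\eta).$$

**Lemma 2.3** *Suppose that such families exist, $K<T$, and $P_0>0$. Then one of them, after rescaling, lies in $\mathcal P$ and has this property: every randomized method with at most $K$ evaluations solves a uniformly random member with probability at most $P_0$.*

*Proof* Choose $c>1$ with $c^{1+2/\nu}K<T$, and let $b=c^{2/\nu}\delta$. Replace $f(x)$ with $c\varepsilon bf(x/b)$, do the same with the models, and replace each constraint $h(x)$ with $h(x/b)$. The constant in (2) and (3) becomes $(1+O(\eta))L/c$. In (H3), the residual is at least $(1-O(\eta))c\varepsilon$, and the decrease is at most $c^{1+2/\nu}\varepsilon\delta(K\kappa+O(\eta))$. Hence, for small $\eta$, the family lies in $\mathcal P$ and every solution satisfies $k(x)=N$.

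Condition on the random choices of the method. We may assume that it evaluates at $x_1,\dots,x_K$ and returns $x_N$. Let $\mathcal G_i$ be the event that $k(x_l)<l$ for all $l\le i$.

We claim that, on $\mathcal G_{i-1}$, the point $x_i$ equals a function $\hat x_i$ of the first $i-1$ letters of $\omega$. This is clear for $i=1$. If it holds for $i$, then on $\mathcal G_i$ those letters also determine $k(x_i)<i$. By (H2), the first $i$ letters then determine the first $i$ answers, and hence $x_{i+1}$.

At most $B^2/\theta^2$ coordinates of $\rho(\hat x_i)$ have modulus at least $\theta$. Given the first $i-1$ letters, each $v_j$ with $j\ge i$ equals a specified word with probability at most $1/d$. Thus
$$\Pr(\mathcal G_{i-1}\setminus\mathcal G_i)\le NB^2/(\theta^2d).$$
Summing over $i$, the probability that $k(x_N)=N$ is at most $N^2B^2/(\theta^2d)$. This is at most $P_0$ for large $d$. □

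In the first family the objective is nearly separable. The feasible set is coiled so that moving a coordinate takes a very long path unless its prefixes have already moved.

**Theorem 2.3** *Let $\nu,L,\Delta,\varepsilon,\varepsilon_c,P_0$ be positive, and let $K<T$ be a nonnegative integer. There is a finite family in $\mathcal P$ such that every randomized method with at most $K$ evaluations solves a uniformly random member with probability at most $P_0$.*

*In this family all functions are $C^\infty$, and each $M_{\bar x}$ coincides with $f$ near $\bar x$. The common feasible set is compact, and the gradients of the active constraints are linearly independent at each of its points.*

*Proof* We verify (H1)–(H3). Put
$$\theta=\eta^{\nu+2},\qquad w_0=\eta\theta^\nu,\qquad R=2/(\eta w_0^N).$$

*Weights.* Let $\vartheta$ be the convolution of $t\mapsto\arcsin\min\{1,\max\{w_0,t_+^\nu\}\}$ with a smooth probability density supported in $[2\eta,3\eta]$. Define $w=\sin\vartheta$ and $A(t)=\int_0^t\cos\vartheta$. Then
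$$w^2+A'^2=1,\qquad w_0\le w(t)\le\max\{w_0,(t-2\eta)_+^\nu\}. \tag{5}$$
Also $0\le A'\le1$, $A\le\kappa+3\eta$, and $A'=0$ on $[2,\infty)$.

For $v\in V$, let $W_v(y)$ be the product of $w(y_{v'})$ over the nonempty proper prefixes $v'$ of $v$. Thus $w_0^N\le W_v\le1$. For $g\in\mathbb R^V$ define
$$|g|_y^2=\sum_vW_v(y)^2g_v^2.$$
Writing $W_j=\prod_{i<j}w(t_i)$, we obtain from (5) the telescoping identity
$$\Big|\sum_{j=l}^NA'(t_j)e_{v_j}\Big|_y^2=W_l^2-W_{N+1}^2. \tag{6}$$

*The chain.* Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $(-2,2)$. Let $C_1=0$ and
$$C_j(y)=A(t_j)\,\zeta\Big(\frac{t_j}{2\theta}\Big)\zeta\Big(\frac{t_{j-1}}{\eta}\Big)\quad(j\ge2),\qquad F_k=-\sum_{j\le\min\{k,N\}}\big(A(t_j)-C_j\big).$$
The derivative of $C_j$ with respect to $t_j$ is $O(1)$. It vanishes unless $|t_{j-1}|<2\eta$, in which case $W_j\le w_0$. The derivative with respect to $t_{j-1}$ is $O(\theta/\eta)$, and it vanishes unless $|t_{j-1}|\ge\eta$. Therefore
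$$|\nabla C_j|_y\le O(w_0)+O(\eta^{\nu+1})\,\mathbf 1[\,|t_{j-1}|\ge\eta\,]. \tag{7}$$

Suppose that $|\bar y_{v_j}|<\theta$ for all $j>k$, and let $E=F_N-F_{k+1}$ and $r=\|y-\bar y\|$. We claim that
$$E=0\text{ near }y\ \text{ if } r\le\theta,\qquad |\nabla E(y)|_y\le(1+O(\eta))r^\nu\ \text{ if }r>\theta. \tag{8}$$
We may assume $k+2\le N$, since otherwise $E=0$. If $r\le\theta$, then $|t_j|<2\theta<\eta$ for $j>k$, so $C_j=A(t_j)$ near $y$ for $j\ge k+2$.

If $r>\theta$, then $w_0\le\eta r^\nu$. By (5) and (6), the terms $A(t_j)$ of $E$ contribute at most $W_{k+2}\le w(t_{k+1})\le r^\nu$. For $j\ge k+2$, the inequality $|t_{j-1}|\ge\eta$ implies $r\ge\eta/2$. So (7) shows that the terms $C_j$ contribute $O(\eta)r^\nu$. This proves (8).

*The constraints.* Let $b_v=\sqrt{(1+\eta)W_v^{-2}-1}$, and define $\Theta:\mathbb R^V\to(\mathbb R^2)^V$ by
$$\Theta_v(y)=\tau b_v(y)\big(\cos(y_v/\tau),\ \sin(y_v/\tau)\big).$$
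Let $\Gamma(y)$ be the Jacobian of $y\mapsto(y,\Theta(y))$. Direct differentiation gives
$$G:=\Gamma^T\Gamma=(1+\eta)\operatorname{diag}(W_v^{-2})+\tau^2\sum_v\nabla b_v\nabla b_v^T.$$
The gradients $\nabla b_v$ are bounded. Hence we may fix $\tau>0$ so small that, for all $y$ and $g$,
$$(1+2\eta)^{-1}|g|_y^2\le g^TG^{-1}g\le|g|_y^2. \tag{9}$$

Let $\Xi$ be smooth and nondecreasing, with $\Xi(t)=t$ for $t\ge-1/2$ and $\Xi$ constant on $(-\infty,-1]$. The variable is $x=(y,z)$, and the initial point is $x^0=(0,\Theta(0))$. For a large $\Lambda\ge1$, the constraints are
$$\Lambda(z-\Theta(y))=0,\qquad \Xi(-\Lambda y_v)\le0\quad(v\in V),\qquad \Xi\big(\Lambda(\|y\|^2-R^2)\big)\le0.$$
The feasible set is the graph of $\Theta$ over $\{y\ge0,\ \|y\|\le R\}$. The active gradients are independent because the derivative of the equalities with respect to $z$ is $\Lambda I$, and $y$ is orthogonal to every $e_v$ with $y_v=0$.

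*The objective and the models.* For a smooth function $F(y)$ define
$$\tilde F(y,z)=\zeta\Big(\frac{\|y\|}{2R}\Big)\Big[F(y)+\big\langle\Theta'(y)G(y)^{-1}\nabla F(y),\ z-\Theta(y)\big\rangle\Big].$$
If $z=\Theta(y)$ and $\|y\|<2R$, then, using $G=I+\Theta'^T\Theta'$,
$$\tilde F=F,\qquad\nabla\tilde F=\Gamma G^{-1}\nabla F. \tag{10}$$
The squared norm of this gradient is $\nabla F^TG^{-1}\nabla F$.

Let $\rho(y,z)=y$ if $\|y\|\le4R$, and $\rho=0$ otherwise. Set
$$f=\tilde F_N,\qquad M_{\bar x}=\tilde F_{k(\bar x)+1}.$$
Then $f(x^0)=0$, and (H2) holds with $B=4R$. The model equals $f$ near $\bar x$: this follows from (8) if $\|\bar y\|\le4R$, and otherwise both vanish there.

Let $\eta_1=\theta^{\nu+1}/(N+2)\le w_0$. As $\Lambda\to\infty$, the set $X$ shrinks to the compact feasible set. Fix $\Lambda$ so large that the following hold on $X$:

- $\|y\|<2R$, and $y_v\ge-\eta_1$ for all $v$;
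- the squares of the coordinates with $y_v<1/\Lambda$ sum to at most 1;
- both identities in (10) hold with error at most $\eta_1$, for every $F_k$ and every $\omega$.

*Proof of (H1).* Let $\bar x,x\in X$, and take $k=k(\bar x)$ in (8). Then $f-M_{\bar x}=\tilde E$ and $r\le\|x-\bar x\|$. If $r\le\theta$, then $\tilde E$ vanishes near $x$. If $r>\theta$, then (8)–(10) give
$$\|\nabla\tilde E(x)\|\le|\nabla E(y)|_y+2\eta_1\le(1+O(\eta))r^\nu.$$
Moreover, $A(t_j)-C_j$ is $A(t_j)\ge-\eta_1$ multiplied by a number in $[0,1]$. Hence $\tilde E(x)\le(N+2)\eta_1\le r^{\nu+1}$.

*Proof of (H3).* Let $x\in X$ with $|t_N|<\theta$. Since $A\le\kappa+3\eta$ and $A(t_N)\le\theta$, we have $f(x)\ge-K\kappa-O(\eta)$.

The residual in (H3) differs by at most $\eta_1$ from
$$q=\Gamma G^{-1}\nabla F_N+h_E'^T\lambda+h_I'^T\mu.$$
Because $h_E'\Gamma=0$, we have $\Gamma^Tq=\sum_j\nabla C_j+g$, where
$$g=-\sum_jA'(t_j)e_{v_j}-\hat\mu+\mu_0y,\qquad \hat\mu\ge0,\quad\mu_0\ge0 .$$
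By the choice of $\Xi$, $\hat\mu_v=0$ if $y_v\ge1/\Lambda$, and $\mu_0=0$ if $\|y\|^2\le R^2-1$. The matrix $\Gamma G^{-1}\Gamma^T$ is an orthogonal projection, so (7) and (9) give
$$\|q\|\ge(1+2\eta)^{-1/2}|\Gamma^Tq|_y\ge(1+2\eta)^{-1/2}|g|_y-O(\eta).$$
It remains to bound $|g|_y$ from below.

Suppose first that $\mu_0\le\eta$. Since $A'$ vanishes on $[2,\infty)$, we have $|g_{v_j}|\ge A'(t_j)-2\eta$ for all $j$. By (6) and $W_{N+1}\le w(t_N)=w_0$,
$$|g|_y\ge\sqrt{1-w_0^2}-2\eta\sqrt N=1-O(\eta).$$

Suppose now that $\mu_0>\eta$, so that $\|y\|^2>R^2-1$. We have $g_v=\mu_0y_v$ unless $y_v<1/\Lambda$, or $v$ is some $v_j$ with $1/\Lambda\le t_j\le2$. These exceptions contribute at most $1+4N$ to $\|y\|^2$. Therefore, for small $\eta$,
$$|g|_y\ge\eta w_0^N\sqrt{R^2-4N-2}\ge1.$$
This proves (H3), and Lemma 2.3 completes the proof. □

**Remark**

Before rescaling, $f\ge-N\kappa-O(\eta)$ on the whole of $X$. So, if $K+1<T$, the rescaled objectives can be kept above $f_{target}$ on $X$. Reading $\Delta$ as a bound on $f(x^0)-\inf_Xf$ therefore costs at most one evaluation in the lower bound.

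The preceding example uses the fact that (2) and (3) are required only on $X$. For $\nu=1$ this can be avoided.

**Theorem 2.4** *Let $\nu=1$, $P_0>0$, and let $K<T=\frac4\pi L\Delta\varepsilon^{-2}$ be a nonnegative integer. There is a finite family of unconstrained problems in $\mathcal P$, satisfying (2) and (3) for all $\bar x,x\in\mathbb R^n$, such that every randomized method with at most $K$ evaluations solves a uniformly random member with probability at most $P_0$.*

*Proof* We verify (H1)–(H3), with $\kappa=\pi/4$. Put $\theta=\eta$, $R=2/\eta$, and $S(t)=\operatorname{sign}(t)(|t|-\theta)_+$. With $t_0=1$, define on $\mathbb R^V$
$$c_j=(t_{j-1}-t_j-2\theta)_+,\qquad F(y)=\frac12\sum_{j=1}^Nc_j^2-\sum_{j=1}^NS(t_j)^2.$$
We also regard $F$ as a function of $t=(t_1,\dots,t_N)$. Its gradient is 6-Lipschitz, and $\|\nabla F(0)\|\le1$.

Let $[\,\cdot\,]$ denote componentwise projection onto $[0,1]$. Define $\chi:\mathbb R\to\mathbb R$ by $\chi(0)=0$ and
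$$\chi'(s)=1-\sqrt{1-[s]^2}+\frac{s-[s]}\eta+\eta s .$$
Let $\rho(x)=\varrho(\|x\|)x/\|x\|$, where $\varrho$ is $C^1$, $\varrho(s)=s$ for $s\le R$, $0\le\varrho'\le1$, and $\varrho\le R+1$. Then $\|\rho'\|\le1$. The problem is to minimize, from $x^0=0$,
$$f(x)=F(\rho(x))+\sum_{v\in V}\chi(x_v).$$

*The models.* Given $\bar x$, let $\bar y=\rho(\bar x)$, $k=k(\bar x)$, and
$$Z=\{v:|\bar y_v|<\theta\}\setminus\{v_1,\dots,v_k\}.$$
This set contains $v_{k+1},\dots,v_N$. Define $M_{\bar x}$ like $f$, with $F$ replaced by
$$\hat F(y)=\frac12\sum_{j\le\min\{k+1,N\}}c_j^2-\sum_{j\le k}S(t_j)^2-\frac12\sum_{v\in Z}S(y_v)^2.$$
Thus the model assigns half of the unknown concave term to every coordinate that might carry it. Property (H2) holds with $B=R+1$.

*Proof of (H1).* Let $H=\frac12\sum_{j\ge k+2}c_j^2$. Then
$$\|\nabla F-\nabla\hat F\|^2=\|\nabla H\|^2-2\sum_{j\ge k+2}c_j\big(S(t_{j-1})-S(t_j)\big)+\sum_{v\in Z}S(y_v)^2.$$
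The partial derivatives of $H$ are $c_{j+1}-c_j$, with the terms absent from $H$ read as zero. Since $c_j\ge0$, this gives $\|\nabla H\|^2\le2\sum_{j\ge k+2}c_j^2$. Also, $S(t_{j-1})-S(t_j)\ge c_j$ whenever $c_j>0$. Hence
$$\|\nabla F(y)-\nabla\hat F(y)\|^2\le\sum_{v\in Z}S(y_v)^2\le\|y-\bar y\|^2.$$
Since $\|\rho'\|\le1$, inequality (2) holds everywhere with $L=1$. We have $F=\hat F$ near $\bar y$, so (3) follows by integration.

*The limit function.* For $u\in[0,1]^N$, with $u_0=1$, let
$$\Phi(u)=\sum_{j=1}^N\Big[\frac12(u_{j-1}-u_j)_+^2-u_j^2+\int_0^{u_j}\big(1-\sqrt{1-s^2}\big)ds\Big].$$
On the cube, $F(u)+\sum_j\chi(u_j)$ differs from $\Phi(u)$ by $O(\eta)$, both in value and in gradient.

Put $m_j=\max\{u_{j-1},u_j\}$ and $\alpha_j=1-\sqrt{1-u_j^2}\le u_j$. Since $(u_j-u_{j+1})_+\le u_j$, differentiation gives $-\partial_j\Phi\ge m_j-\alpha_j\ge0$. Consequently,
$$(\partial_j\Phi)^2\ge m_j^2-2\alpha_j+\alpha_j^2=m_j^2-u_j^2\ge u_{j-1}^2-u_j^2. \tag{11}$$
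As $\Phi$ is nonincreasing in every variable, $u_N\le\eta$ implies
$$\Phi(u)\ge\Phi(1,\dots,1,\eta)\ge\tfrac12-K\pi/4-O(\eta). \tag{12}$$

*Proof of (H3).* Suppose that $k(x)<N$. Let $t_j=\rho(x)_{v_j}$, $u=[t]$, and $D=\|t-u\|$. Then $u_N\le\eta$.

Since $s\chi'(s)\ge0$, we have $\chi\ge0$ and
$$\chi(x_{v_j})\ge\chi(t_j)\ge\chi(u_j)+(t_j-u_j)^2/(2\eta).$$
It follows that
$$f(x)\ge F(u)+\sum_j\chi(u_j)-O(D)-3D^2+\frac{D^2}{2\eta}\ge\Phi(u)-O(\eta).$$
Together with (12) and $f(0)\le1/2$, this gives the required bound on $f(x)$.

Next, suppose that $\|x\|\le R$. We may assume $\|\nabla f(x)\|\le1$. The equations $\partial_{v_j}f=\partial_jF(t)+\chi'(t_j)$ then yield $D/\eta\le O(1)+7D$, so $D=O(\eta)$.

Let $l$ be the largest index with $u_l=1$, so that $0\le l<N$. For $j>l$ we have $t_j\le u_j$, and therefore $-\partial_{v_j}f(x)\ge-\partial_j\Phi(u)-O(\eta)$. Summing (11) over $j>l$ gives
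$$\|\nabla f(x)\|\ge\sqrt{1-u_N^2}-O(\eta)=1-O(\eta).$$

Finally, suppose that $\|x\|>R$, and let $\hat x=(x_{v_1},\dots,x_{v_N})$. Since $\rho'(x)x=\varrho'(\|x\|)x$,
$$|\langle\nabla F(\rho(x)),\rho'(x)x\rangle|\le(1+6\|\hat x\|)\|\hat x\|\le1+14N+14\|\hat x-[\hat x]\|^2.$$
On the other hand, $s\chi'(s)\ge\eta s^2+(s-[s])^2/\eta$. For small $\eta$ we obtain
$$\langle\nabla f(x),x\rangle\ge\eta\|x\|^2-14N-1\ge\|x\|,$$
so $\|\nabla f(x)\|\ge1$. This proves (H3), and Lemma 2.3 completes the proof. □

## 3 Conclusions

On the class $\mathcal P$, the best coefficient of $\Delta L^{1/\nu}\varepsilon^{-(\nu+1)/\nu}$ is $1/\kappa$. For $\beta=1$, formulas (23) and (28) of [11] give a coefficient of at least
$$\frac{(2p+4)^{(p+1)/p}}{\alpha}\Big(\frac2{1-\alpha}\Big)^{1/p},$$
where $\alpha\in(0,1)$ is the parameter of the descent test used there. This is at least 288 for $p=1$ and at least 83 for $p=2$, and it is unbounded as $p$ grows. The optimal values are $4/\pi\approx1.273$ for $p=1$ and about $1.144$ for $p=2$, and they tend to 1.

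The proofs also show how demanding a descent test can be. Up to a vanishing relative margin, a step along the descent curve can be required to decrease $\phi$ by $\kappa\varepsilon\delta$, because a single failure leads to a solution at logarithmic cost. Randomization, evaluations at infeasible points, and derivatives of every order cannot improve the leading term.

Our algorithms follow an exact descent curve of the model, which asks more of the subproblem solver than the approximate minimization in [11]. They establish what is possible in terms of evaluations, and we make no claim about their running time. The examples have very large dimension, so smaller bounds may hold when $n$ is fixed.

Two questions are not settled here. One is whether the logarithmic term in Theorem 2.1 is necessary. The other is the value of the optimal constant for $\nu\ne1$ when (2) is required on the whole space.

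## References

[1] H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani, The exact worst-case convergence rate of the gradient method with fixed step lengths for L-smooth functions, *Optimization Letters* 16, pp. 1649–1661, 2022.

[2] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models, *Mathematical Programming* 163, pp. 359–368, 2017.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points I, *Mathematical Programming* 184, pp. 71–120, 2020.

[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint, Universal regularization methods: varying the power, the smoothness and the accuracy, *SIAM Journal on Optimization* 29, pp. 595–615, 2019.

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint, Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints, *SIAM Journal on Optimization* 30, pp. 513–541, 2020.

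[6] S. Chewi, S. Bubeck, and A. Salim, On the complexity of finding stationary points of smooth functions in one dimension, *Proceedings of Machine Learning Research* 201, pp. 358–374, 2023.

[7] Y. Drori, The exact information-based complexity of smooth convex minimization, *Journal of Complexity* 39, pp. 1–16, 2017.

[8] Y. Drori and O. Shamir, The complexity of finding stationary points with stochastic gradient descent, *Proceedings of Machine Learning Research* 119, pp. 2658–2667, 2020.

[9] G. N. Grapiglia and Yu. Nesterov, Regularized Newton methods for minimizing functions with Hölder continuous Hessians, *SIAM Journal on Optimization* 27, pp. 478–506, 2017.

[10] H. Hamaguchi, N. Marumo, and A. Takeda, The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness, arXiv:2612.32206, 2026.

[11] J. M. Martínez, On high-order model regularization for constrained optimization, *SIAM Journal on Optimization* 27, pp. 2447–2458, 2017. Formula and theorem numbers refer to the preprint of February 7, 2017.

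[12] J. Nash, $C^1$ isometric imbeddings, *Annals of Mathematics* 60, pp. 383–396, 1954.

[13] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[14] H. Zhou, C. Liu, and T. Suzuki, Gradient descent is optimal for nonconvex optimization when $d\ge7$, arXiv:2612.39689, 2026.
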